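# A Weyl Law for the Depth-induced NTK: Reading Width and Lyapunov Exponents from the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-induced neural tangent kernel of Tian, Liang, Zhang and Fan is generated by a network that grows in depth and sends every $\hbar$-th layer to the output. Only the two ends of its spectrum have been studied. We ask how its eigenvalues decay when the depth is infinite and the width $n$ is fixed. For tanh networks with contracting random weights, including Gaussian weights of variance $1/n$, we prove that the rescaled kernel converges and that the eigenvalues of the limit almost surely satisfy

$$\log\lambda_j\sim-\frac{2\hbar}{n(n+1)}\,\big(2\,n!\,\chi_1\cdots\chi_n\big)^{1/n}\,j^{1+1/n}.$$

Here $-\chi_1,\dots,-\chi_n$ are the Lyapunov exponents of the weights. The kernel is random, but this law is deterministic, and it depends on neither the input dimension nor the data distribution. The same formula gives the best smallest eigenvalue attainable on any data set of size $j$. We also prove an upper bound with exponent $1+1/n$ for all stable-pertinent weights, trained or not, and a broad class of analytic activations.

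**Keywords:** depth-induced NTK; finite width; spectrum; Weyl law; Lyapunov exponents

## 1 Introduction

The neural tangent kernel (NTK) [2] describes a network through its linearization, and its eigenvalues govern how fast the linearized network learns. They are well understood at infinite width. For ReLU networks of fixed depth, plain or residual, they decay polynomially at a rate set by the input dimension $d$ [3, 4]. If the depth then goes to infinity, only the top eigenvalue of a plain network survives [5], while scaled residual networks avoid this collapse [6]. For comparison, smooth radial kernels have eigenvalues of size at most $\exp(-cj^{1/d})$ [7].

Less is known at finite width. The bounds on the smallest eigenvalue in [8, 9] need a width that grows with the sample size. Hanin and Nica [10] estimate moments of the kernel, and Lee et al. [11] obtain an infinite-depth limit under a specially designed initialization. Lyapunov exponents have been used to describe the singular values of the input–output Jacobian [12]. Tian et al. [1] introduced the depth-induced kernel $\mathrm{NTK}_{(d)}$ for a shortcut-related network with contracting layers, and studied its smallest eigenvalue and largest singular value.

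Their construction suggests a question about the rest of the spectrum. Every new shortcut adds $n^2$ features to the kernel, but computes them from a signal that has contracted further. *What spectrum do infinitely many such layers produce at a fixed width?* There are two obstacles to an answer. (1) At fixed width the kernel stays random and is not rotation invariant, so spherical harmonics do not diagonalize it. (2) Its small eigenvalues come from near-cancellations among many layers. An exact rate must account for all forced cancellations and exclude any others.

In this paper, we determine the rate and its constant. To our knowledge, this is the first exact eigenvalue decay law for the tangent kernel of a randomly initialized network of finite width and infinite depth. Table 1 compares it with earlier results.

| Kernel | Width | Depth | Eigenvalues |
|---|---|---|---|
| ReLU NTK [3, 4] | infinite | fixed | polynomial decay, set by $d$ |
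| Normalized plain NTK [5] | infinite | infinite | only the first survives |
| Smooth radial kernels [7] | – | – | at most $\exp(-cj^{1/d})$ |
| $\mathrm{NTK}_{(d)}$ [1] | finite | growing | extreme values only |
| Rescaled $\mathrm{NTK}_{(d)}$, Theorem 2 | any fixed $n$ | infinite | $\exp(-(c_*+o(1))j^{1+1/n})$ |

*Table 1: Known spectral results and the law proved here.*

We make three contributions.

- **A Weyl Law.** The rescaled kernel has an almost sure limit (Theorem 1). We find the exact asymptotics of the logarithms of its eigenvalues, for every width, input dimension and separation constant (Theorem 2).
- **The Best Smallest Eigenvalue.** The same law governs the smallest eigenvalue of the kernel matrix, maximized over all data sets of a given size (Theorem 3).
- **Decay during Training.** The upper bound with exponent $1+1/n$ needs no randomness. It holds at every depth, for all stable-pertinent weights (Theorem 4).

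Section 2 fixes the setting, Section 3 presents the results, and Section 4 evaluates the law for Gaussian weights. Section 5 concludes, and the appendix contains the remaining proofs.

## 2 Preliminaries

### 2.1 Notations

The width $n$, input dimension $d$ and separation constant $\hbar$ are fixed positive integers. We write $|u|$ for the Euclidean norm, $\|W\|$ for the spectral norm and $\mathbf 1$ for the all-ones vector. A multi-index $\alpha\in\mathbb N^n$ is *odd* if its total degree $|\alpha|$ is odd.

Given power series $g_1,\dots,g_j$ and a set $A$ of $j$ exponents, $[g_1,\dots,g_j]_A$ is the determinant of their coefficients at the exponents in $A$. Its sign will not matter. Constants $C,c>0$ may change between lines. They do not depend on eigenvalue indices, layer indices, depth or sample size.

### 2.2 Shortcut-related Network and Depth-induced Kernel

We absorb the width normalization into the weights $W^1\in\mathbb R^{n\times d}$ and $W^l\in\mathbb R^{n\times n}$, $l\ge2$. The network of [1] is

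$$z^0=x,\qquad z^l=\phi(W^lz^{l-1}),\qquad f(x)=\frac1{\sqrt{M_z}}\sum_{\kappa=0}^K\mathbf 1^\top z^{\kappa\hbar},\qquad M_z=d+Kn.$$

Its all-ones shortcuts make all output coordinates equal, so we keep one. Layer $l$ is a *shortcut layer* if $\hbar$ divides $l$. Let $F_{k,l}$ be the map $z^k\mapsto z^l$, and let

$$V^K_l(u)=\sum_{l\le k\le K\hbar,\ \hbar\mid k}\mathbf 1^\top F_{l-1,k}(u)$$

be the readout from layer $l$ onward. The vector $\Delta^l$ of [1] is $\nabla V_l^K(z^{l-1})$. The expanded form of their kernel is therefore

$$\Theta_K(x,x'):=M_z\,\mathrm{NTK}_{(d)}(x,x')=\sum_{l,E}\psi^K_{l,E}(x)\,\psi^K_{l,E}(x'),\qquad \psi^K_{l,E}=\nabla V^K_l(z^{l-1})^\top E\,z^{l-1}.\tag{1}$$

Here $l\in\{\hbar,\dots,K\hbar\}$, and $E$ runs over the elementary matrices $e_ae_{a'}^\top$. The *feature* $\psi^K_{l,E}$ is the derivative of $\sqrt{M_z}f$ at $t=0$ when $W^l$ is replaced by $W^l(I+tE)$.

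A feature is *hidden* if $l\ge2$, in which case it is a function of $z^1$. There are at most $d^2$ other features. Eq. (1) is all that we use from [1].

### 2.3 Weights and Data

Following [1], the weights are *stable-pertinent* if $C_\phi\|W^l\|\le\epsilon<1$ for all $l$, where $C_\phi=\sup_{\mathbb R}|\phi'|$. For i.i.d. matrices $W^2,W^3,\dots$, define $\chi_1\le\dots\le\chi_n$ by the almost sure limits [13]

$$\lim_{l\to\infty}\frac1l\log\|\wedge^k(W^l\cdots W^2)\|=-(\chi_1+\dots+\chi_k).$$

**Definition 1.** The weights are **ordered** if they are independent, $W^2,W^3,\dots$ have the same law, and

1. each $W^l$ has a density bounded by $C_0e^{-c_0\|W\|}$ for some $C_0,c_0>0$;
2. either $\|W^2\|\le\epsilon<1$ almost surely, or $\chi_1>0$ and the zero matrix lies in the support of $W^2$.

In both cases $0<\chi_1\le\chi_n<\infty$ (see Appendix A). The first case is the stable-pertinent one. The second includes Gaussian weights of variance at most $1/n$.

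**Definition 2.** A data distribution $P_X$ on $\mathbb R^d$ is **non-singular** if it has a finite second moment and a nonzero absolutely continuous part.

Finally, let $A(\mu)=\{\alpha\text{ odd}:\langle\alpha,\chi\rangle\le\mu\}$. Let $\Sigma(i)$ be the sum of the $i$ smallest numbers $\langle\alpha,\chi\rangle$ over odd $\alpha$, counted with multiplicity, and put $\Sigma(i)=0$ for $i\le0$. With $v=1/(2\,n!\,\chi_1\cdots\chi_n)$, counting lattice points in a simplex gives

$$|A(\mu)|\sim v\mu^n,\qquad \Sigma(i)\sim\frac n{n+1}v^{-1/n}i^{1+1/n}.\tag{2}$$

We set

$$\gamma=\frac{\hbar\,v^{-1/n}}{(n+1)(2n+1)},\qquad c_*=2\gamma\Big(2+\frac1n\Big)=\frac{2\hbar}{n(n+1)}\big(2\,n!\,\chi_1\cdots\chi_n\big)^{1/n}.$$

## 3 Main Results

### 3.1 Existence of the Infinite-depth Limit

**Theorem 1 (Existence of the Limit).** *Let $\phi=\tanh$ and let the weights be ordered. Almost surely, there is a bounded open set $\Omega\subset\mathbb C^n$ containing $[-1,1]^n$ with the following property. Each hidden feature $\psi^K_{l,E}$, as a function of $z^1$, is holomorphic on $\Omega$, is bounded there by $Ce^{-cl}$, and converges uniformly as $K\to\infty$. The other features converge locally uniformly to functions of size $O(|x|)$. Hence, with $\psi_{l,E}$ denoting the limits,*

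$$\Theta_K(x,x')\to\Theta(x,x'):=\sum_{l,E}\psi_{l,E}(x)\psi_{l,E}(x')\quad\text{locally uniformly.}$$

The set $\Omega$ and the constants are random. Theorem 1 shows that $\mathrm{NTK}_{(d)}$ itself is of order $1/K$ in this regime. Kernel interpolation ignores scalar factors, so $\Theta$ is the relevant limit. The proof is in Appendix B.

### 3.2 Spectrum of the Limit

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator of $\Theta$ on $L^2(P_X)$.

**Theorem 2 (Weyl Law).** *Let $\phi=\tanh$, let the weights be ordered, and let $P_X$ be non-singular. Almost surely,*

$$\lim_{j\to\infty}\frac{\log\lambda_j}{j^{1+1/n}}=-c_*.$$

The idea is to estimate $\lambda_1\cdots\lambda_j$ through determinants of $j$ features. Near the origin, one layer shrinks the monomial $u^\alpha$ by about $e^{-\langle\alpha,\chi\rangle}$. Among any $j$ hidden features, at least $i=j-n^2l/\hbar$ lie beyond layer $l$, and in a determinant they must use distinct monomials. Layer $l$ thus costs a factor $e^{-\Sigma(i)}$, and the total cost is $\exp(-\gamma j^{2+1/n})$. Lemma 1 makes this precise, and Lemma 2 shows that there is no further loss.

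For a finite set $S$ of hidden features, let $\Gamma_X(S)$ and $\Gamma_\Omega(S)$ be their Gram matrices in $L^2(P_X)$ and $L^2(\Omega)$. The first two lemmas assume the setting of Theorem 1.

**Lemma 1.** *Almost surely, as $j\to\infty$,*

$$\sum_{|S|=j}\det\Gamma_\Omega(S)\le\exp\big(-(2\gamma-o(1))j^{2+1/n}\big).$$

The proof is in Appendix C. It uses the determinant argument of Bombieri and Pila [14]. Related monomial counts occur for transfer operators [15] and flat limits of kernels [16].

**Lemma 2.** *There is a constant $C$ such that, for each integer $p\ge1$, the following holds almost surely for all large integers $\mu$. With $j=|A(\mu)|$, there are a set $S$ of $j$ hidden features and a set $T$ of $j$ integers in $[0,Cj]$ such that the power series $\tau\mapsto\psi(\tau e_1)$ satisfy*

$$\big|[\psi(\tau e_1):\psi\in S]_T\big|\ge\exp\big(-(\gamma+C/p)j^{2+1/n}\big).$$

Lemma 2 is the main step and is proved in Appendix D. It uses the inputs on a single line, which is why $d$ does not appear in the law.

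**Lemma 3** ([17, Theorem 4], after Vessella [18]). *Let $h$ be real-analytic on $\{|x|<2R\}\subset\mathbb R^d$, with $|\partial^\beta h|\le M|\beta|!\,(\rho R)^{-|\beta|}$ for all $\beta$, where $0<\rho\le1$. Let $Z\subset\{|x|<R\}$ have positive Lebesgue measure. Then*

$$\sup_{|x|<R}|h|\le C\Big(\int_Z|h|\Big)^\theta M^{1-\theta},$$

*where $C$ and $\theta\in(0,1)$ depend only on $d,\rho,R$ and the measure of $Z$.*

**Finishing the Proof of Theorem 2.** Let $\Theta'$ be the part of $\Theta$ formed by the hidden features. Let $\lambda'_j$ and $\tilde\lambda_j$ be its eigenvalues on $L^2(P_X)$ and $L^2(\Omega)$, that is, the eigenvalues of the two infinite Gram matrices.

For holomorphic $g\in L^2(\Omega)$, write $\|g\|_\Omega$ for its norm and $\|g\|_X$ for the norm of $g\circ z^1$ in $L^2(P_X)$. The mean value inequality bounds $|g|$ by $C\|g\|_\Omega$ on any fixed compact subset of $\Omega$. Hence

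$$\lambda'_j\le\lambda_j\le\lambda'_{j-d^2},\qquad\lambda'_j\le C\tilde\lambda_j.\tag{3}$$

*Step 1. From the data to the origin.* The measure $P_X$ dominates a positive multiple of Lebesgue measure on some set $Z\subset\{|x|<R\}$ of positive measure. We have $|g\circ z^1|\le C\|g\|_\Omega$ on a fixed complex neighborhood of $\{|x|\le2R\}$. By Cauchy's estimate, Lemma 3 applies to the real and imaginary parts of $g\circ z^1$. This bounds $g(z^1(\tau e_1))$ for small real $\tau$. The two-constants theorem extends the bound to a complex disc, with a smaller exponent. So there are $r,\theta\in(0,1)$, independent of $g$, with

$$\sup_{|\tau|\le r}|g(z^1(\tau e_1))|\le C\|g\|_X^\theta\|g\|_\Omega^{1-\theta}.\tag{4}$$

*Step 2. Products of eigenvalues.* Take $S$ and $T$ from Lemma 2. The features in $S$ are linearly independent, so a change of basis of determinant one makes them orthogonal for both inner products. Apply Eq. (4) and Cauchy's estimate to each new basis function, and expand the determinant. This gives

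$$\big|[\psi(\tau e_1):\psi\in S]_T\big|\le e^{Cj^2}\det\Gamma_X(S)^{\theta/2}\det\Gamma_\Omega(S)^{(1-\theta)/2}.$$

By interlacing and Lemmas 1 and 2,

$$\lambda'_1\cdots\lambda'_j\ge\det\Gamma_X(S)\ge\exp\Big(-2\Big(\gamma+\frac C{p\theta}+o(1)\Big)j^{2+1/n}\Big).$$

This holds along $j=|A(\mu)|$. Consecutive terms of that sequence have ratio tending to one, and the product is eventually decreasing in $j$, so the bound holds along all $j$.

In the other direction, $\tilde\lambda_1\cdots\tilde\lambda_j$ is at most the sum of principal minors in Lemma 1. Using Eq. (3) and letting $p\to\infty$, we obtain

$$\sum_{i\le j}\log\lambda'_i\sim\sum_{i\le j}\log\tilde\lambda_i\sim-2\gamma j^{2+1/n}.$$

*Step 3. Individual eigenvalues.* By monotonicity, $\log\lambda'_j$ lies between the averages of $\log\lambda'_i$ over $(j,(1+\delta)j]$ and over $((1-\delta)j,j]$. The same is true of $\tilde\lambda_j$. Letting $j\to\infty$ and then $\delta\to0$ gives

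$$\log\lambda'_j\sim\log\tilde\lambda_j\sim-c_*j^{1+1/n}.\tag{5}$$

Eq. (3) completes the proof. ∎

**Theorem 3 (Best Smallest Eigenvalue).** *Let $\phi=\tanh$ and let the weights be ordered. Almost surely, as $N\to\infty$,*

$$\sup_{x_1,\dots,x_N\in\mathbb R^d}\lambda_{\min}\big(\Theta(x_i,x_k)\big)_{i,k\le N}=\exp\big(-(c_*+o(1))N^{1+1/n}\big).$$

Theorem 3 allows the data to be chosen after the weights are known, and to be arbitrarily far apart.

*Proof.* Evaluation at $N$ points of $[-1,1]^n$ has squared norm at most $CN$ on the holomorphic functions in $L^2(\Omega)$. So the smallest eigenvalue is at most $CN\tilde\lambda_{N-d^2}$.

For the lower bound, take $P_X$ standard Gaussian. Let $\Psi(x)\in\ell^2$ be the vector of hidden features, which is bounded in $x$. Its mean squared distance from any subspace of dimension less than $N$ is at least $\lambda'_N>0$. Thus the supremum of $\det(\Theta'(x_i,x_k))$ is positive and finite.

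Choose points attaining at least half of this supremum. By varying one point at a time, we see that each $\Psi(x_i)$ has squared distance at least $\lambda'_N/2$ from the span of the others. The reciprocals of these squared distances are the diagonal entries of the inverse Gram matrix, whose trace is therefore at most $2N/\lambda'_N$. Since $\Theta\succeq\Theta'$, the smallest eigenvalue is at least $\lambda'_N/(2N)$. Now apply Eq. (5) to both bounds. ∎

**Discussions on the Spectrum.** In the earlier laws of Table 1, the relevant dimension is that of the data. In Theorem 2 it is the width, whether $d<n$ or $d>n$. The spectrum of a single realization determines $n$ through the exponent, and $\hbar^n\chi_1\cdots\chi_n$ through the constant. The number of eigenvalues above a level $t$ satisfies

$$\#\{j:\lambda_j>t\}\sim\big(c_*^{-1}\log(1/t)\big)^{n/(n+1)}\qquad(t\to0).$$

So depth makes the rank infinite, but the number of directions visible at precision $t$ is $o(\log(1/t))$. Separating the shortcuts by $\hbar$ multiplies this number by $\hbar^{-n/(n+1)}$.

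### 3.3 Decay during Training

The next theorem is deterministic. It applies at any time of training at which the weights are stable-pertinent.

**Theorem 4 (Decay for Arbitrary Weights).** *Let $\phi$ be nonconstant and extend to a bounded holomorphic function on a horizontal strip around $\mathbb R$. Suppose $C_\phi\|W^l\|\le\epsilon<1$ for all $l$. There are $c,j_0>0$, depending only on $\phi,\epsilon,n,d$, such that for all $K$, all inputs $x_1,\dots,x_N$ and all $j_0\le j\le N$,*

$$\lambda_j\big(\Theta_K(x_i,x_k)\big)_{i,k\le N}\le N\exp(-cj^{1+1/n}).$$

Theorem 4 covers tanh, sigmoid and sine. By Theorems 1 and 3, its exponent cannot be improved. It also shows that, for these activations and a fixed width, no positive lower bound on the smallest eigenvalue is uniform in $N$, however deep the network is.

*Proof.* Fix $\epsilon'\in(\epsilon,1)$. Since $\phi''$ is bounded on a narrower strip, there is $\rho>0$ such that every layer $l\ge2$ has Jacobian norm at most $\epsilon'$ within distance $\rho$ of $\mathbb R^n$. Let $\mathbb B^l$ be the complex ball of radius $\rho$ around $z^l(0)$. Layer $l$ maps $\mathbb B^{l-1}$ into $\mathbb B^l$ and contracts distances by $\epsilon'$. Hence $|\nabla V^K_l|\le\sqrt n/(1-\epsilon')$ and $|\psi^K_{l,E}|\le C$ on $\mathbb B^{l-1}$.

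For $l>k\ge1$, view $\psi^K_{l,E}$ as a function of $z^k\in\mathbb B^k$. By the Schwarz lemma, it differs from its value at the center by at most $C(\epsilon')^{l-k}$. Every real input satisfies $|z^k(x)-z^k(0)|\le C\epsilon^k$. For large $k$ and any $m\ge1$, Cauchy's estimate then shows that the Taylor polynomial in $z^k$ of degree less than $m$ approximates the feature within $C(\epsilon')^{l-k}\epsilon^{km/2}$ on all real inputs.

Thus the matrix of feature values is within Frobenius distance $C\sqrt N\epsilon^{km/2}$ of a matrix of rank at most $d^2+n^2k+m^n$. Take $k=\lfloor j/(3n^2)\rfloor$ and $m=\lfloor(j/3)^{1/n}\rfloor$. For large $j$ this rank is less than $j$, so $\lambda_j\le CN\epsilon^{km}$. ∎

## 4 Examples

Let the weights have i.i.d. $\mathcal N(0,\sigma_w^2/n)$ entries. Newman's formula [19] gives

$$\chi_k=-\frac12\Big[\log\frac{2\sigma_w^2}n+\operatorname{digamma}\Big(\frac{n-k+1}2\Big)\Big].$$

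Since $\operatorname{digamma}(x)<\log x$, we have $\chi_1>0$ whenever $\sigma_w\le1$. The law therefore covers the usual choice $\sigma_w=1$, which is critical at infinite width. Table 2 evaluates the formula in that case.

| $n$ | $\chi_1,\dots,\chi_n$ | Leading term of $-\log\lambda_j$ |
|---|---|---|
| 1 | 0.635 | $1.270\,\hbar\,j^{2}$ |
| 2 | 0.289, 0.982 | $0.355\,\hbar\,j^{3/2}$ |
| 3 | 0.184, 0.491, 1.184 | $0.181\,\hbar\,j^{4/3}$ |
| 4 | 0.135, 0.328, 0.635, 1.328 | $0.116\,\hbar\,j^{5/4}$ |

*Table 2: The law for Gaussian weights of variance $1/n$, in any input dimension. Constants are rounded.*

## 5 Conclusions and Prospects

We determined the eigenvalue decay of the depth-induced NTK at fixed width and infinite depth. The decay is faster than exponential. Its exponent is set by the width, and its constant by the width, the shortcut spacing and the Lyapunov exponents. The same law gives the best smallest eigenvalue over all data sets, and stable-pertinent training cannot improve the exponent.

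The results have two limits. (1) They are asymptotic in $j$ at fixed $n$. The count in Eq. (2) becomes accurate only when $j$ is at least exponential in $n$, so the leading eigenvalues of a wide network need a separate analysis. (2) The exact constant is proved for tanh without biases. With biases, we expect the same formula with the exponents of the Jacobian products and with $2\,n!$ replaced by $n!$, but we have not proved this.

# Appendix

Throughout the appendix, $\phi=\tanh$ and the weights are ordered.

## A Two Lemmas about the Weights

The Mahler measure $\mathsf M(Q)$ of a polynomial is the geometric mean of $|Q|$ on the unit torus. We use two standard facts [20]. A nonzero integer polynomial has $\mathsf M(Q)\ge1$. If $Q$ has $q$ variables and degree at most $k$ in each, then

$$\sup_{|x_i|\le R}|Q|\le(1+R)^{kq}\,\mathsf M(Q).\tag{6}$$

**Lemma 4.** *There is a deterministic $C_1$ with the following property. Let $Q$ be a complex polynomial in the entries of $B$ weight matrices, of degree at most $k$ in each entry, where $k\ge1$. For $a>0$, with probability at least $1-e^{-a}$,*

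$$|Q|\ge\mathsf M(Q)\,e^{-2k(C_1B+a)}.$$

*Proof.* Assume $Q\ne0$. The $q\le Bn\max(n,d)$ entries have joint density at most $C_0^B\prod_ie^{-c|x_i|}$. By Markov's inequality, it suffices to show

$$\int\big(\mathsf M(Q)/|Q(x)|\big)^{1/(2k)}\prod_ie^{-c|x_i|}\,dx\le C^q.$$

For $q=1$, let $r_i$ be the roots and put $y_i=(\max(1,|r_i|)/|x-r_i|)^{1/2}$. Pad this list with ones to length $k$. Then $(\mathsf M(Q)/|Q|)^{1/(2k)}=\prod y_i^{1/k}\le k^{-1}\sum y_i$. Also

$$y_i\le1+(1+|x|)^{1/2}|x-\operatorname{Re}r_i|^{-1/2},$$

whose integral against $e^{-c|x|}$ is bounded uniformly in $r_i$.

For general $q$, let $\mathsf M_i$ be the Mahler measure of $Q(x_1,\dots,x_i,\cdot)$. Apply Jensen's inequality in the last $q-i$ torus variables, and then the case $q=1$. This gives

$$\int(\mathsf M_{i-1}/\mathsf M_i)^{1/(2k)}e^{-c|x_i|}\,dx_i\le C$$

for almost every $x_1,\dots,x_{i-1}$. Now integrate the telescoping product in the order $x_q,\dots,x_1$. ∎

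Taking $Q=\det$ shows that $\mathbb E\log^+\|(W^2)^{-1}\|<\infty$. In particular $\chi_n<\infty$.

**Lemma 5.** *Almost surely, for each $i\le n$ and uniformly in $1\le k<l$,*

$$\log\|\wedge^i(W^l\cdots W^{k+1})\|=-(l-k)(\chi_1+\dots+\chi_i)+o(l).$$

*Proof.* The lower bound follows from the definition of $\chi$ and the inequality

$$\|\wedge^i(W^l\cdots W^2)\|\le\|\wedge^i(W^l\cdots W^{k+1})\|\,\|\wedge^i(W^k\cdots W^2)\|.$$

For the upper bound, cut the whole sequence into pieces of a fixed length $s$, and use submultiplicativity and the strong law of large numbers. The at most $2s$ leftover factors contribute at most $o(l)$. Finally, $s^{-1}\mathbb E\log\|\wedge^i(W^{s+1}\cdots W^2)\|$ tends to $-(\chi_1+\dots+\chi_i)$ as $s\to\infty$ [13]. ∎

## B Full Proof of Theorem 1

Put $\Lambda_l=2\max(1,\|W^l\|,\|(W^l)^{-1}\|)$ and $a_0=1+\mathbb E\log\Lambda_2$. For $0<\delta<\min(1,\chi_1)/4$, define

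$$l_b=\lceil(1+\delta/(10a_0))^b\rceil,\qquad B_b=l_{b+1}-l_b,\qquad\rho_b=e^{-\delta l_b}.$$

*Stage* $b$ consists of the layers $l_b<l\le l_{b+1}$. Let $L_b$ be the product of its matrices, and let $\Pi_b$ be the product of its $\Lambda_l$. Let $\mathbb B_b\subset\mathbb C^n$ be the open ball of radius $\rho_b$ around zero.

All estimates below hold almost surely for large $b$. We have $l_{b+1}\le(1+\delta/9)l_b$, and the strong law gives $B_b\le\Pi_b\le\rho_b^{-1/8}$.

**Step 1. One stage.** For complex $|w|\le1/2$, we have $|\tanh'w|\le2$ and $|\tanh w-w|\le|w|^3$. Start from $z^{l_b}=u\in\mathbb B_b$. By induction, all states and pre-activations in the stage have norm at most $\Pi_b|u|$, and all Jacobians within it have norm at most $\Pi_b$. Each layer differs from its linear part by at most $(\Pi_b|u|)^3$. Hence

$$|L_b^{-1}F_{l_b,l_{b+1}}(u)-u|\le B_b\Pi_b^5|u|^3\le|u|.$$

So the stage maps $\mathbb B_b$ into the ellipsoid $L_b(2\mathbb B_b)$. By Lemma 5, the $k$-th semi-axis of this ellipsoid is at most

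$$\frac{\rho_{b+1}}{2\sqrt n}\,e^{-B_b(\chi_k-2\delta)}.\tag{7}$$

In particular, the ellipsoid lies in $\frac12\mathbb B_{b+1}$. By induction, all $F_{l_b,l}$ are holomorphic on $\mathbb B_b$, with

$$|F_{l_b,l}|\le e^{-4\delta l/5}.\tag{8}$$

**Step 2. The features.** By Eq. (8), the readout of the layers after $l_b$ converges uniformly on $\mathbb B_b$, and its partial sums are bounded by $\rho_b^{3/4}$. On $\frac12\mathbb B_b$ their gradients converge uniformly and are bounded by $2\rho_b^{-1/4}$. For $l$ in stage $b$, the chain rule now shows that $\psi^K_{l,E}$ converges uniformly on $\mathbb B_b$, and that

$$|\psi^K_{l,E}|\le\Pi_b^2\rho_b\big(\sqrt nB_b+2\rho_{b+1}^{-1/4}\big)\le e^{-\delta l/4}\quad\text{on }\mathbb B_b.\tag{9}$$

**Step 3. All inputs enter the balls.** We claim that, for some $\delta$ and all large $b$, the map $F_{1,l_b}$ sends $[-1,1]^n$ into $\mathbb B_b$. If $\|W^2\|\le\epsilon$, any admissible $\delta<\log(1/\epsilon)$ works.

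Otherwise, fix an admissible $\delta_1$. Let $R_k$ be the supremum of the radii of real balls around zero on which $\sup|F_{k,l}|=O(e^{-4\delta_1l/5})$ as $l\to\infty$. Every layer fixes zero, so Eq. (8) gives $R_k>0$ almost surely. Moreover, $R_k$ is a fixed function of $W^{k+1},W^{k+2},\dots$.

The events $\{\sqrt n\|W^k\|<R_k\}$, $k\ge2$, form a stationary ergodic sequence. They have positive probability because zero is in the support of $W^k$. So one of them occurs almost surely. Since $|z^k|\le\sqrt n\|W^k\|$, the claim holds with $\delta=\delta_1/2$.

Fix a large $b$. By compactness, $[-1,1]^n$ has a bounded complex neighborhood $\Omega$ such that the layers up to $l_b$ are holomorphic near $\overline\Omega$ and map $\overline\Omega$ into $\mathbb B_b$. Step 2 treats the features beyond layer $l_b$. The chain rule treats the finitely many earlier ones, including those of layer 1. ∎

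By Eq. (8), there is also $\delta_0>0$ such that

$$\sup_\Omega|F_{1,l}|\le e^{-\delta_0l}\quad\text{for all large }l.\tag{10}$$

## C Proof of Lemma 1

Keep $\Omega$ fixed, and use the stages of Appendix B for an admissible rational $\delta<\delta_0$. Choose $b_0$ so large that their estimates and $\delta B_b\ge n$ hold for $b\ge b_0$. By Eq. (10), we may also assume $F_{1,l_{b_0}}(\Omega)\subset\mathbb B_{b_0}$.

Let $S$ be a set of $j$ hidden features. Let $i_b$ be the number of them beyond layer $l_b$, so $i_b\ge j-n^2l_b/\hbar$. View these as functions of $z^{l_b}$, and form $\omega_b(u_1,\dots,u_{i_b})=\det(\psi(u_k))$. Let $\|\omega_b\|$ be its supremum on $\mathbb B_b^{i_b}$. An empty determinant equals one.

Write $i=i_{b+1}$, and use orthonormal coordinates along the axes of $L_b(2\mathbb B_b)$. The function $\omega_{b+1}$ is alternating and is odd in each argument. So its Taylor series contains only monomials $u_1^{\alpha_1}\cdots u_i^{\alpha_i}$ with distinct odd $\alpha_k$.

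Apply Cauchy's estimate on the polydisc of radius $\rho_{b+1}/\sqrt n$. By Eq. (7), when all arguments lie in the ellipsoid,

$$|\omega_{b+1}|\le\|\omega_{b+1}\|\,e^{-B_b(1-2\delta/\chi_1)\Sigma(i)}\sum_{\alpha_1,\dots,\alpha_i}2^{-\sum_k|\alpha_k|}\le\|\omega_{b+1}\|\,e^{-B_b(1-3\delta/\chi_1)\Sigma(i)}.$$

The last step uses that the sum is at most $2^{ni}$, together with $\Sigma(i)\ge i\chi_1$ and $\delta B_b\ge n$.

Expand $\omega_b$ along the features of stage $b$. This gives $i_b!/i_{b+1}!$ terms. Each is a product of values of those features and one value of $\omega_{b+1}$ on the ellipsoid. Iterate, using Eq. (9), and use Theorem 1 for the features before stage $b_0$. We obtain

$$\sup_{\Omega^j}|\det(\psi(u_k))_{\psi\in S}|\le j!\prod_{\psi_{l,E}\in S}\big(Ce^{-\delta l/4}\big)\cdot\exp\Big(-\Big(1-\frac{3\delta}{\chi_1}\Big)\sum_{b\ge b_0}B_b\Sigma(i_{b+1})\Big).$$

Every layer $l$ of stage $b$ has $l_{b+1}\le(1+\delta)l$. So, by Eq. (2) and uniformly in $S$,

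$$\sum_{b\ge b_0}B_b\Sigma(i_{b+1})\ge\sum_{l>l_{b_0}}\Sigma\big(\lceil j-(1+\delta)n^2l/\hbar\rceil\big)\sim\frac\gamma{1+\delta}\,j^{2+1/n}.$$

Finally, $\det\Gamma_\Omega(S)=\frac1{j!}\int_{\Omega^j}|\det(\psi(u_k))|^2$, and the squared products above sum over $S$ to at most $C^j$. Letting $\delta\to0$ proves the lemma. ∎

## D Proof of Lemma 2

We cut the network into $p$ blocks and attach a determinant to each. We show that these determinants are nonzero polynomials, bound them from below, and recover their product as one coefficient of the full determinant. The degenerations are in the spirit of generic initial ideals [21] and tropical bounds for secant varieties [22]. The ordering of monomials by $\langle\alpha,\chi\rangle$ is familiar from normal forms of contractions [23].

In this section all constants are deterministic. Only those written $C_p$ depend on $p$.

### D.1 Block Determinants Are Nonzero

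For odd $k$, let $\mathcal F_k$ be the span of the degree-$k$ parts of the series $(1-z_a^2)\operatorname{artanh}z_{a'}$, where $1\le a,a'\le n$. For $k\ge3$ these parts are

$$\frac{z_{a'}^k}k-\frac{z_a^2z_{a'}^{k-2}}{k-2},$$

so $\mathcal F_k$ is spanned by the $n^2$ distinct monomials $z_a^2z_{a'}^{k-2}$. For every odd $k$, it contains $z_1^k$.

**Lemma 6.** *Let $U\ne0$ be a space of linear functionals on the forms of odd degree $k$. For some $g\in GL_n(\mathbb C)$, the pairing of $U$ with $\mathcal F_k\circ g$ is nonzero. If $n\ge2$ and $\dim U>n^2(k+1)^{n-2}$, then for some $g$ it has rank $n^2$.*

*Proof.* The first claim holds because the $k$-th powers of linear forms span the forms of degree $k$.

The hypothesis of the second claim forces $k\ge3$. Identify functionals with forms in $\partial_1,\dots,\partial_n$. A connected solvable group acting on a nonempty projective variety has a fixed point [24, §21.2]. So the closure of the $GL_n$-orbit of $U$ in the Grassmannian contains a space $U_0$ fixed by the triangular group. This space is spanned by monomials, and is closed under replacing a factor $\partial_a$ by $\partial_{a'}$ with $a'<a$.

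At most $n^2(k+1)^{n-2}$ monomials of degree $k$ have $\alpha_n<n^2$. So $U_0$ contains a monomial with $\alpha_n\ge n^2$. It therefore contains every $\partial^\beta$ of degree $k$ with $\beta_2+\dots+\beta_n\le n^2$. Thus any form killed by $U_0$ vanishes to order greater than $n^2$ at $e_1$.

A nonzero combination of $n^2$ monomials cannot vanish to order $n^2$ at $\mathbf 1$. To see this, substitute $z_a=e^{c_a\tau}$ with generic $c_a$ and use the Vandermonde determinant. So, if $ge_1=\mathbf 1$, the pairing of $U_0$ with $\mathcal F_k\circ g$ has rank $n^2$. This is an open condition, so it holds for some point in the orbit of $U$. ∎

A *block* is a run of $B$ consecutive square layers, regarded as a network on its own. It has input $u$ and output $G(u)$. Its *local features* are defined as in Eq. (1), with the readout stopped at the end of the block.

**Lemma 7.** *There is a constant $C_2$ with the following property. Let $0\le\mu'<\mu$, $A'=A(\mu')$, $A=A(\mu)$ and $s=|A\setminus A'|$. Let $m\ge\mu/\chi_1$ be an integer. Every block of length $B\ge\hbar s/n^2+C_2m^{n-1}$ has local features $\eta_1,\dots,\eta_s$, none from its first layer, such that*

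$$P=[\eta_1,\dots,\eta_s,(G^\alpha)_{\alpha\in A'}]_A$$

*is a nonzero polynomial in its weights.*

*Proof.* It suffices to find one choice of invertible complex weights, and of features, with $P\ne0$. Number the layers of the block $1,\dots,B$.

**Step 1. A bounded number of layers can undo a jet.** Put $r=\lceil\chi_n/\chi_1\rceil$. In the algebraic group of invertible $r$-jets at zero, let $\mathcal J$ be the set of jets of the maps $u\mapsto W'\tanh(Wu)$ with $W,W'\in GL_n(\mathbb C)$.

Each $\mathcal J^k$ is constructible with irreducible Zariski closure. The closure of $\mathcal J$ contains the identity, because $t^{-1}\tanh(tu)\to u$ as $t\to0$. So the closures of the $\mathcal J^k$ increase, and they stabilize at some $k_0$. The stable closure is a closed subsemigroup of an algebraic group, hence a subgroup. It is the product of any two of its dense open subsets [24, §7.4]. Thus, for $R=2k_0$, the set $\mathcal J^R$ is a group containing every $\mathcal J^k$.

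**Step 2. Choosing the weights backward.** Use $y=G(u)$ as the coordinate near zero. As a function of $y$, the state $z^l$ depends only on $W^{l+1},\dots,W^B$. Let $V_{l+1}$ be the local readout from layer $l+1$ onward. Conjugating $E$ by $W^l$ shows that the local features of a shortcut layer $l$ have the same span as

$$\xi_{aa'}=\big(1+\partial_aV_{l+1}(z)\big)(1-z_a^2)\operatorname{artanh}z_{a'},\qquad z=z^l.$$

This span also depends only on $W^{l+1},\dots,W^B$.

We choose $W^{l+1}$ for $l=B-1,\dots,R+1$, in this order. Let $U$ be the space of linear combinations of the coefficient functionals of $y^\alpha$, $\alpha\in A\setminus A'$, that kill all local features beyond layer $l$. If $l$ is not a shortcut layer, or if $U=0$, take $W^{l+1}=I$.

Otherwise, let $U_k$ consist of the degree-$k$ components of those members of $U$ that involve no higher degree. The dimensions of these spaces sum to $\dim U$. So some odd $k\le m$ has $\dim U_k\ge\dim U/m$. Take $g$ from Lemma 6 for this $U_k$.

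The pre-activation $h(y)$ of layer $l+1$ is already determined. Set $(W^{l+1})^{-1}=t\,g\,h'(0)^{-1}$. Then $z^l=t(gy+O(|y|^3))$, and $\nabla V_{l+1}(z^l)$ is $t^{-1}$ times a fixed series in $y$. As $t\to\infty$, the parts of $t^{-k}\xi_{aa'}$ of degree less than $k$ tend to zero. Their degree-$k$ parts tend to a spanning set of $\mathcal F_k\circ g$.

For large $t$, the features of layer $l$ therefore lower $\dim U$ by at least one. They lower it by $n^2$ as long as $\dim U>n^2(m+1)^{n-1}$. So $U=0$ after at most $s/n^2+n^2(m+1)^{n-1}$ shortcut layers. The block contains that many if $C_2$ is large enough.

**Step 3. Returning to the input coordinate.** The map $u\mapsto W^{R+1}z^R$ can have any jet in $\mathcal J^R$. By Step 1, we can choose $W^1,\dots,W^{R+1}$ so that $G(u)=u+O(|u|^{r+1})$. This choice does not change the spans in Step 2.

Let $\mathcal I$ be the ideal generated by the monomials with $\langle\alpha,\chi\rangle>\mu$. Since $(r+1)\chi_1>\chi_n$, composition with $G$ or $G^{-1}$ preserves $\mathcal I$. Composition with $G$ is thus an automorphism of the odd power series modulo $\mathcal I$, a space with monomial basis $A$.

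Since $U=0$, some $s$ local features beyond layer $R$, together with the $y^\alpha$ for $\alpha\in A'$, form a basis of this space in the coordinate $y$. They then form a basis in the coordinate $u$ as well, so $P\ne0$. ∎

### D.2 Size of the Block Determinants

Fix $p$, and let $\mu\to\infty$ through the integers. Put

$$j=|A(\mu)|,\qquad m=\lceil\mu/\chi_1\rceil,\qquad A_b=A\big(\mu(1-b/p)^{1/n}\big)\quad(0\le b\le p).$$

Then $m\le Cj^{1/n}$, $|A_b|=(1-b/p+o(1))j$ and $A_p=\emptyset$. Since $m^{n-1}=o(j)$, there is a common length

$$B=(1+o(1))\frac{\hbar j}{pn^2}$$

for which Lemma 7 applies to every pair $A_b\subset A_{b-1}$.

For $1\le b\le p$, block $b$ consists of the layers $2+(b-1)B,\dots,1+bB$. Let $G_b$ be its map and $P_b$ its polynomial from Lemma 7. Let $S$ be the set of the $j$ features $\psi_{l,E}$ whose labels are selected in these blocks. The selection is deterministic.

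**Lemma 8.** *Almost surely, for all large $\mu$ and all $1\le b\le p$,*

$$\log|P_b|\ge-B\,\Sigma(|A_b|)-Cp^{-2}j^{2+1/n}.$$

*Proof.* **Step 1. Factoring out the contraction.** Let $L=G_b'(0)$. Let $\pi_k$ be its leading principal minors, with $\pi_0=1$, and put $\pi=\pi_1\cdots\pi_n$. Write

$$L=L_-\operatorname{diag}(\sigma)L_+,\qquad\sigma_k=\pi_k/\pi_{k-1},$$

with $L_-$ lower and $L_+$ upper unitriangular. The map $H=\operatorname{diag}(\sigma)^{-1}L_-^{-1}\circ G_b\circ L_+^{-1}$ has linear part $I$.

Because $\chi$ is nondecreasing, substitution by $L_-$ acts unitriangularly on the span of the monomials in $A_b$. Substitution by $L_+$ acts unitriangularly on the odd series modulo the monomials outside $A_{b-1}$. Hence

$$P_b=\Big(\prod_{\alpha\in A_b}\sigma^\alpha\Big)\,\big[\eta_1\circ L_+^{-1},\dots,\eta_s\circ L_+^{-1},(H^\alpha)_{\alpha\in A_b}\big]_{A_{b-1}},\tag{11}$$

where $s=|A_{b-1}\setminus A_b|\sim j/p$.

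**Step 2. The first factor.** Write $L=W''L^\circ W'$, where $W'$ and $W''$ are the first and last matrices of the block. Given $L^\circ$, the minor $\pi_k$ has degree at most one in each entry of $W'$ and $W''$. Its values at permutation matrices are, up to sign, all the $k\times k$ minors of $L^\circ$.

By Eq. (6) and Lemma 4, $|\pi_k|\ge j^{-C}\|\wedge^kL^\circ\|$ with probability at least $1-j^{-2}$. Also $|\pi_k|\le\|\wedge^kL\|$. The failure probabilities are summable in $\mu$, so Lemma 5 gives $\log|\sigma_k|=-B\chi_k+o(j)$ almost surely. Therefore $|\pi|\le1$ for large $\mu$, and

$$\log\prod_{\alpha\in A_b}|\sigma^\alpha|=-B\,\Sigma(|A_b|)+o(j^{2+1/n}).$$

**Step 3. The second factor has low degree.** Say that a rational function of the weights has *size at most $q$* if it equals $\pi^{-q}Q$, where $Q$ is an integer polynomial of degree at most $(n+1)q$ in each entry. The polynomial $\pi$ has degree at most $n$ in each entry. So these classes increase with $q$, each is closed under sums, and sizes add under products. By Gaussian elimination, the entries of $L_+^{-1}$ and $\operatorname{diag}(\sigma)^{-1}L_-^{-1}$ have size bounded in terms of $n$.

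The derivatives of tanh at zero are integers. So the order-$k$ derivatives at zero of $G_b$ and of the local readout are integer polynomials, of degree at most $k$ in each matrix. The same holds for $\eta_i$, which is the derivative of that readout along $W^l(I+tE)$.

It follows that there is an integer $C_3=C_3(n)$ with the following two properties. The order-$k$ derivatives of $\eta_i\circ L_+^{-1}$ at zero have size at most $C_3k$. Those of $H$ have size at most $C_3(k-1)$, where the case $k=1$ uses $H'(0)=I$.

By the Leibniz rule, $\partial^\beta H^\alpha(0)$ vanishes if $|\beta|<|\alpha|$, and otherwise has size at most $C_3(|\beta|-|\alpha|)$. After multiplication by $\prod_{\beta\in A_{b-1}}\beta!$, every term of the determinant in Eq. (11) thus has size at most

$$C_3\Big(\sum_{\beta\in A_{b-1}}|\beta|-\sum_{\alpha\in A_b}|\alpha|\Big)\le q:=C_3ms.$$

So this determinant equals $\pi^{-q}Q/\prod\beta!$. The integer polynomial $Q$ is nonzero by Lemma 7, and has degree at most $Cj^{1+1/n}/p$ in each entry.

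Lemma 4 with $a=B$ gives $\log|Q|\ge-Cp^{-2}j^{2+1/n}$ outside an event of probability $e^{-B}$, which is summable in $\mu$. Finally, $|\pi|\le1$ and $\log\prod\beta!\le jm\log m=o(j^{2+1/n})$. ∎

### D.3 The First Layer

Let $w=W^1e_1$ and $\zeta(\tau)=z^1(\tau e_1)=(\tanh w_a\tau)_{a\le n}$.

**Lemma 9.** *There is a deterministic set $T$ of $j$ integers in $[0,Cj]$ such that $P_0:=[(\zeta^\alpha)_{\alpha\in A_0}]_T$ satisfies $|P_0|\ge e^{-Cj^2\log j}$, almost surely for all large $\mu$.*

*Proof.* First fix a vector $w$ with rationally independent coordinates. Let $Q$ be a nonzero polynomial of degree at most $m$ in each variable. Then

$$Q(\zeta(\tau))\prod_a(e^{2w_a\tau}+1)^m$$

is a nontrivial combination of at most $(m+1)^n$ distinct exponentials. By the Vandermonde determinant, it vanishes at zero to order less than $(m+1)^n\le Cj$.

So some $T$ makes $P_0$ a nonzero polynomial in $w$. The polynomial $P_0\prod_{k\in T}k!$ has integer coefficients and degree at most $Cj^2$. Apply Lemma 4 with $a=2\log j$, and then the Borel–Cantelli lemma. ∎

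### D.4 Finishing the Proof of Lemma 2

Let $D=[\psi(\tau e_1):\psi\in S]_T$, and let $Y_b=W^{2+bB}$ for $0\le b\le p$. Condition on all other weights. By Appendix B, the readout after layer $2+pB$ is then a fixed convergent odd power series. The coefficient of $\tau^k$ in a feature is a polynomial of degree at most $k$ in each $Y_b$. So $D$ is a polynomial in $Y_0,\dots,Y_p$, of degree at most $Cj^2$ in each entry.

Replace $Y_b$ by $Y_b\operatorname{diag}(t_b)$, with $t_b\in\mathbb C^n$, and call the result $D(t)$. No selected feature belongs to one of these layers. So the replacement simply multiplies $z^{1+bB}$ by $\operatorname{diag}(t_b)$ before it is passed on.

Write $\nu(A)=\sum_{\alpha\in A}\alpha$. We claim that

$$\text{the coefficient of }\ \prod_{b=0}^pt_b^{\nu(A_b)}\ \text{ in }D(t)\text{ is }\ \pm P_0P_1\cdots P_p.\tag{12}$$

View the selected features of blocks $b+1,\dots,p$ as series in the input of block $b+1$. For a set $A$ of $|A_b|$ odd multi-indices, let $D_b(A)$ be their coefficient determinant on $A$. It is a polynomial in $t_{b+1},\dots,t_p$ only, and $D_p(\emptyset)=1$. Expanding these features in monomials gives the finite sums

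$$D(t)=\sum_AD_0(A)\,t_0^{\nu(A)}\,[(\zeta^\alpha)_{\alpha\in A}]_T,$$

$$D_{b-1}(A_{b-1})=\sum_AD_b(A)\,t_b^{\nu(A)}\,[\psi_1,\dots,\psi_s,(G_b^\alpha)_{\alpha\in A}]_{A_{b-1}}.$$

Here $\psi_1,\dots,\psi_s$ are the selected features of block $b$, as series in its input. Their coefficients are polynomials in $t_b,\dots,t_p$. At $t_b=0$ the later layers receive zero, so these features reduce to the local features $\eta_1,\dots,\eta_s$.

A set $A$ can contribute to the coefficient of $t_b^{\nu(A_b)}$ only if $\nu(A)\le\nu(A_b)$ in every coordinate. This implies $\langle\nu(A),\chi\rangle\le\langle\nu(A_b),\chi\rangle$. Since $A_b$ is a full sublevel set, it is the unique minimizer of $\langle\nu(A),\chi\rangle$ among sets of its size. So $A=A_b$, and the last determinant must be evaluated at $t_b=0$. In each of the sums, the coefficient of $t_b^{\nu(A_b)}$ is therefore $\pm P_bD_b(A_b)$. Induction on $b$ proves Eq. (12).

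A coefficient of a polynomial is bounded by its maximum on the unit torus. Almost surely, for large $\mu$, all entries of the $Y_b$ have modulus at most $j$. So Eqs. (12) and (6) give

$$|P_0\cdots P_p|\le\max_{|t_{b,a}|=1}|D(t)|\le e^{C_pj^2\log j}\,\mathsf M(D).$$

Apply Lemma 4 conditionally, with $a=2\log j$. By the Borel–Cantelli lemma, $|D|\ge\mathsf M(D)e^{-C_pj^2\log j}$ almost surely for large $\mu$. Since $j^2\log j=o(j^{2+1/n})$, Lemmas 8 and 9 now give

$$\log|D|\ge-B\sum_{b=1}^p\Sigma(|A_b|)-\frac Cp\,j^{2+1/n}.$$

Finally,

$$\frac1p\sum_{b=1}^p\Big(1-\frac bp\Big)^{1+1/n}\le\int_0^1x^{1+1/n}\,dx=\frac n{2n+1}.$$

By Eq. (2) and the choice of $B$, it follows that $B\sum_b\Sigma(|A_b|)\le(\gamma+o(1))j^{2+1/n}$. This proves Lemma 2. ∎
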